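# How far derivatives can improve Monte Carlo simulations on the Wiener space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouleau proposed to improve Monte Carlo computations by simulating $\Gamma[X]$ and $A[X]$ along with $X$. For the Ornstein-Uhlenbeck structure we study the least worst-case mean square error after $N$ evaluations, uniformly in the number of Gaussian variables. The points may be random and adaptive, and an antithetic pair counts as one evaluation. If one evaluates $X$, a fixed number of iterates of $A$, and their gradients, we compute the error for $\mathbb E X$ exactly on Sobolev balls. On the ball $\|A[X]\|_2\le1$ it is $1/(4N)$, attained by $X+\frac12A[X]$. If one evaluates the full Hessian, the speed of the law of large numbers can be beaten: on the same ball the error is $O(1/(N(\log\log N)^2))$. No local information brings it below $c/(N(\log N)^2)$. For the density at a point, on large enough classes of smooth uniformly non-degenerate variables, the data of Bouleau's direct formula cannot beat the order $1/N$, whereas derivatives up to order seven can.

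**Résumé**

Nous étudions, pour la structure d'Ornstein-Uhlenbeck et uniformément en la dimension, l'erreur quadratique minimax des simulations adaptatives utilisant des dérivées. Sur la boule $\|A[X]\|_2\le1$, avec le générateur et le gradient évalués en $N$ paires antithétiques, elle vaut exactement $1/(4N)$ pour l'espérance. Avec la hessienne elle est $o(1/N)$, le gain restant au plus logarithmique. La même alternative vaut pour la densité en un point, sur des classes assez grandes de variables régulières uniformément non dégénérées, avec des dérivées jusqu'à l'ordre sept.

## 1 Introduction

A simulation which delivers $\Gamma[X]$ and $A[X]$ together with $X$ has two uses (cf [4], [5]). The shift $X+\varepsilon A[X]$ lowers the variance in the computation of $\mathbb EX$ (cf also [1]), and one further term gives the density at the speed of the law of large numbers. We ask whether this speed is a true limit when one may also choose where to simulate. It is not in a fixed dimension (cf [2], [6], [11]). On the Wiener space the answer turns out to depend on which derivatives are simulated.

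We work with the Ornstein-Uhlenbeck structure and with variables $X=F(\omega)$, where $\omega$ is standard Gaussian in $\mathbb R^m$ and $m$ is arbitrary, as for an Euler scheme with arbitrary mesh. Unless otherwise stated, $F$ is smooth and all its derivatives have polynomial growth. Then
$$\Gamma[X]=|\nabla F|^2,\qquad A[X]=\tfrac12(\Delta F-\omega\cdot\nabla F).$$
The chaos components $F_n$ satisfy $AF_n=-\frac n2F_n$. For an integer $s\ge1$ we put
$$|F|_s^2=\sum_{n\ge1}(n/2)^s\|F_n\|_2^2=\langle(-A)^sF,F\rangle ,$$
so that $|F|_2=\|A[X]\|_2$. We shall use Mehler's formula: if $\omega,\omega'$ are standard and jointly Gaussian with cross covariance $\rho I$, then
$$\operatorname{cov}(F(\omega),F(\omega'))=\sum_{n\ge1}\rho^n\|F_n\|_2^2.\tag{1}$$

An *algorithm* knows $m$ and makes $N$ *calls*. For each call it chooses a point $\omega$, as a measurable function of the previous answers and of a random seed, and receives information on $F$ at $\omega$ and at $-\omega$. It then returns a number $\hat e$. We write $\mathbb E$ for the Gaussian integral, $\mathbf E$ and $\mathbf P$ for any other randomness, and
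$$R_N=\sup_m\ \inf_{\text{algorithms}}\ \sup_{|F|_s\le1}\ \mathbf E(\hat e-\mathbb EX)^2 .$$

Example 1. The generator and the gradient.

A call returns $A^lF$ and $\nabla A^lF$ for $0\le l\le k$. For $k\ge1$ this contains the triplet $(X,\Gamma[X],A[X])$. We prove that $R_N=C(k,s)/N$ for every $N$, where $C(k,s)>0$ is a discrete Chebyshev constant (Theorem 2.3).

Example 2. The Hessian.

A call returns $F$, $\nabla F$ and $\nabla^2F$. For $s\ge2$ we construct an unbiased algorithm which gives $R_N=O(1/(N(\log\log N)^s))$ (Theorem 3.2). The whole Hessian counts as one call and the gain appears only for very large $N$, so this is a result on information rather than a practical method.

Example 3. The germ.

A call returns the germ of $F$, which contains the answers of both previous examples. Even then $R_N\ge c_s/(N(\log N)^s)$ (Proposition 3.3).

Section 4 carries the first two results over to densities.

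## 2 The limit of the generator

Let
$$C(k,s)=\inf\Big\{\sup_{n\in\mathbb N,\ n\ge1}\frac{P(n)^2}{n^s}\ :\ P\text{ a polynomial},\ \deg P\le k,\ P(0)=1\Big\}.$$
For distinct positive $x_0,\dots,x_k$, the Lagrange weights $\prod_{l\ne j}x_l/(x_l-x_j)$ express $P(0)$ in terms of the $P(x_j)$. In particular $C(k,s)>0$.

The idea of the lower bound is to hide the mean among random spherical harmonics, and to show that a cheap perturbation changes the mean without changing any answer.

Write a homogeneous polynomial of degree $d$ as $Y(x)=\langle T,x^{\otimes d}\rangle$ with $T$ symmetric, and let $[Y]$ be the Hilbert-Schmidt norm of $T$. Then $[YZ]\le[Y][Z]$. Let $\mathcal H_d$ be the space of the harmonic ones, with this norm, and put $\tilde Y(\omega)=Y(\omega/|\omega|)$. The unit sphere $S$ carries its uniform probability. Since $\mathcal H_d$ lies in the chaos of order $d$, for $Y\in\mathcal H_d$
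$$\int_SY^2=\frac{d!\,[Y]^2}{m(m+2)\cdots(m+2d-2)} .$$
Moreover $\dim\mathcal H_d\sim m^d/d!$ as $m\to\infty$. Hence a standard Gaussian element $Y$ of $\mathcal H_d$, $d\geq 1$, satisfies
$$\int_SY^2\to1\ \text{in probability},\qquad \mathbf EY(u)^2\to1,\qquad\iint_{S\times S}\big(\mathbf EY(u)Y(u')\big)^2\to0,\tag{2}$$
where $\mathbf EY(u)^2$ does not depend on $u\in S$.

**Lemma 2.1** *Let $n\ge1$ and $u_1,\dots,u_N\in S$. For large $m$ there is $G\in\mathcal H_{2n}$ such that*
$$\tilde G(u_i)=1,\qquad\nabla\tilde G(u_i)=0,\qquad[G]^2\le(1+\epsilon_m)N,$$
*where $\epsilon_m\to0$ depends only on $n,N,m$. Given vectors $t_1,\dots,t_N$, one may also require $\nabla^2\tilde G(u_i)t_i=0$, with $2N$ in place of $N$ in the bound.*

*Proof.* The words in parentheses concern the second assertion. Let $V$ be the span of the $u_i$ (and of the $t_i$). Let $\Pi$ be the orthogonal projection of $V^{\otimes n}$ onto the span of the $u_i^{\otimes n}$ (and of the derivatives of $x^{\otimes n}$ at $u_i$ along $t_i$). On $V$ put $Q(x)=\|\Pi x^{\otimes n}\|^2$. Symmetrisation is a contraction, so $[Q]^2\le\operatorname{rank}\Pi$, which is at most $N$ (at most $2N$). The function
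$$|x|^{2n}-Q(x)=\|(I-\Pi)x^{\otimes n}\|^2$$
vanishes at $u_i$ with its gradient (and its Hessian there annihilates $t_i$).

For $x\in V$ and $y\in V^\perp$, with $m'=\dim V^\perp$, put
$$G(x+y)=\sum_{j=0}^n\frac{(-1)^j\,|y|^{2j}\,\Delta^jQ(x)}{\prod_{l=1}^j2l(2l+m'-2)} .$$
The Laplacian of this sum telescopes, so $G$ is harmonic. We have $[\,|y|^{2j}]\le m'^{\,j/2}$, and $[\Delta^jQ]\le C_{n,N}[Q]$ because $\dim V\le2N$. Hence $[G]\le[Q](1+O(m^{-1/2}))$.

On $V$ we have $G=Q$ and $\nabla G=\nabla Q$. Therefore $|\omega|^{2n}-G$ has the vanishing properties above, and so has $1-\tilde G=|\omega|^{-2n}(|\omega|^{2n}-G)$. ∎

Fix integers $1\le n_0<\dots<n_k$ with Lagrange weights $\alpha_j$, and numbers $\sigma_j>0$, $T>0$, $\theta_0\in\mathbb R$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Take independent $\theta\sim\mathcal N(\theta_0,T^2)$ and standard Gaussian $Y_j\in\mathcal H_{2n_j}$. We consider the random even function
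$$F(\omega)=\chi(|\omega|)\Big(\theta+\sum_{j=0}^k\sigma_j\tilde Y_j(\omega)\Big).\tag{3}$$

**Lemma 2.2** *a) As $m\to\infty$, $|F|_s^2\to\sum_j\sigma_j^2n_j^s$ in probability, and $\mathbf E(\mathbb EF-\theta)^2\to0$.*

*b) For each $m$, let $\hat\theta$ be the output of an algorithm making $N$ calls of Example 1. Then*
$$\liminf_{m\to\infty}\mathbf E(\hat\theta-\theta)^2\ge\Big(T^{-2}+N\sum_j\alpha_j^2/\sigma_j^2\Big)^{-1}.$$
*This holds with $2N$ in place of $N$ if each call also returns one product $\nabla^2F(\omega)t$, where $t$ is chosen after the rest of the answer is known.*

*Proof.* a) Let $r=|\omega|$, $Y\in\mathcal H_d$ and $\lambda=d(d+m-2)$. In polar coordinates,
$$A[\beta(r)\tilde Y]=\tfrac12\Big(\beta''+\big(\tfrac{m-1}r-r\big)\beta'-\tfrac\lambda{r^2}\beta\Big)\tilde Y .$$
Hence $A^l[\chi\tilde Y]=\beta_l(r,\lambda)\tilde Y$. Here $\beta_l$ is a polynomial of degree at most $l$ in $\lambda$, whose coefficients are smooth in $r$, independent of $d$, and zero for $r\le\frac12$.

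With $z=m/r^2$, the radial operator sends $z^a$ to
$$az^a+\frac{2a(2a+2-m)-\lambda}{2m}\,z^{a+1}.$$
These two coefficients converge as $m\to\infty$, and their sum tends to $-d/2$. So on $\{r>1\}$, $\beta_l$ is a polynomial in $z$ whose coefficients converge and have a sum tending to $(-d/2)^l$. Now $z\to1$ in every $L^q$, $q<\infty$. The set $\{r\le1\}$ has exponentially small measure, and $\beta_l=O(m^l)$ on it. Thus, for fixed $d\geq 0$ and $l\geq 0$,
$$\|\beta_l(r,\lambda)-(-d/2)^l\|_q\to0\qquad(q<\infty).\tag{4}$$
Radius and direction are independent, and harmonics of different degrees are orthogonal on $S$. So (2) and (4) give the limit of $|F|_s^2$. Finally $\mathbb EF=\theta\,\mathbb E\chi(r)$, and $\mathbb E\chi(r)\to1$.

b) Condition on the seed. The answers are linear forms in the standard Gaussian vector
$$\xi=\big((\theta-\theta_0)/T,\,Y_0,\dots,Y_k\big),$$
each form being chosen from the values of the previous ones. By induction on their number, $\xi$ is Gaussian given the answers, and its covariance is the orthogonal projection onto the common kernel of the forms used (cf [12]). If this kernel contains a vector $e$ with first coordinate $1/T$, the conditional variance of $\theta$ is therefore at least $|e|^{-2}$.

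Let $u_i$ be the directions of the points called; a call at $0$ reveals nothing. Let $G_j\in\mathcal H_{2n_j}$ be given by Lemma 2.1. Let $a_j$ be the Lagrange weights of the nodes $\lambda_j=2n_j(2n_j+m-2)$, so that $a_j\to\alpha_j$. Take
$$e=(1/T,\,-a_0G_0/\sigma_0,\,\dots,\,-a_kG_k/\sigma_k).$$
Adding $e$ to $\xi$ adds $U=\chi\,(1-\sum_ja_j\tilde G_j)$ to $F$. For $l\le k$ we have $\beta_l(r,0)=\sum_ja_j\beta_l(r,\lambda_j)$, whence
$$A^lU=\sum_ja_j\,\beta_l(r,\lambda_j)\,(1-\tilde G_j).$$
This vanishes with its gradient on the lines $\mathbb Ru_i$. In the second case $\nabla^2U\,t_i$ vanishes on $\mathbb Ru_i$ as well. So $e$ belongs to the kernel, and Lemma 2.1 gives the required bound on $|e|^2$. ∎

**Theorem 2.3** *In Example 1, for all integers $k\ge0$, $s\ge1$ and $N\ge1$,*
$$R_N=\frac{C(k,s)}N .$$

*Proof.* Let $P(0)=1$ and $\deg P\le k$. Average $P(-A)F$ over $N$ independent antithetic pairs. The result is unbiased, with variance $N^{-1}\sum_{n\ge1}P(n)^2\|F_{2n}\|_2^2$. This gives the upper bound.

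Conversely, let $0<c<C(k,s)$. In the $k$-dimensional affine space of these polynomials, the closed convex sets $\{P(n)^2\le cn^s\}$, $n\ge1$, have no common point. The intersection of any $k$ of them is compact. By Helly's theorem, some $k+1$ of them, with indices $n_0<\dots<n_k$, have no common point.

Put $\Sigma=\sum_j|\alpha_j|n_j^{s/2}$. The polynomial with values $P(n_j)=\operatorname{sign}(\alpha_j)\,n_j^{s/2}/\Sigma$ satisfies $P(0)=1$, so $\Sigma^{-2}>c$. For $0<\tau<1$ use (3) with $\theta_0=0$ and $\sigma_j^2=\tau|\alpha_j|n_j^{-s/2}/\Sigma$. Then
$$\sum_j\sigma_j^2n_j^s=\tau,\qquad\sum_j\alpha_j^2/\sigma_j^2=\Sigma^2/\tau .$$
By Lemma 2.2 a), $\mathbf P(|F|_s\le1)\to1$.

Let $R>R_N$. In each dimension take an algorithm whose worst-case error is at most $R$. Let $\hat\theta=\pi_L(\hat e)$, where $\pi_L$ is the projection onto $[-L,L]$. On $\{|F|_s\le1\}$ we use $|\hat\theta-\theta|\le|\hat e-\theta|+|\pi_L\theta-\theta|$, and elsewhere $|\hat\theta-\theta|\le L+|\theta|$. Lemma 2.2 then gives
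$$(T^{-2}+N\Sigma^2/\tau)^{-1/2}\le\sqrt R+\big(\mathbf E(\pi_L\theta-\theta)^2\big)^{1/2}.$$
Letting $L\to\infty$, then $T\to\infty$ and $\tau\to1$, we obtain $R\ge c/N$. ∎

Let us read this on the ball $\|A[X]\|_2\le1$. We have $C(0,2)=1$. For $k\ge1$ only the polynomials $1-\varepsilon n$ give a finite supremum, and $\sup_n|1/n-\varepsilon|$ is least for $\varepsilon=\frac12$. Hence $C(k,2)=\frac14$. On this ball the generator is worth exactly a factor $4$, and the shift $X+\frac12A[X]$ is optimal. Neither $\Gamma[X]$, nor the gradient, nor an adaptive choice of the points adds anything.

This constant does not come from counting a pair as one call. For $N\ge2$, average $X+\frac12A[X]$ over $N$ single standard Gaussian points with mutual correlation $-1/(N-1)$. By (1) the first chaos disappears and the variance is at most $1/(4(N-1))$. The lower bound $1/(4N)$ applies a fortiori.

## 3 Beating the law of large numbers

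One generator can cancel only one chaos. We shall use several generators, each attached to a torus along which the Gaussian sample is rotated. Averaging over a suitable lattice makes the $j$-th generator invisible on the even chaoses of order less than $2j$. The coefficients can then be tuned so as to cancel these chaoses one after another.

Let $j\ge1$, let $p\ge K_j:=(8j)^{2j+2}$ be a prime, and put $D=(p-1)/2$. In the torus $(\mathbb R/2\pi\mathbb Z)^D$ consider the subgroup
$$\mathcal L=\Big\{\big(2\pi h(t)/p\big)_{1\le t\le D}\ :\ h(t)=\sum_{a=1}^{j-1}h_at^{2a-1},\ h_a\in\mathbb F_p\Big\}.$$
It has $p^{j-1}$ elements, and its dual is
$$\mathcal L^\perp=\Big\{z\in\mathbb Z^D:\ \sum_tz_t\,t^{2a-1}\equiv0\ (\mathrm{mod}\ p)\ \text{ for }1\le a\le j-1\Big\}.$$
Let $S_n$ be the simple random walk on $\mathbb Z^D$. Its characteristic function is $\rho^n$, where $\rho(\varphi)=D^{-1}\sum_t\cos\varphi_t$. For $n=2i\ge2$ define a finite measure on $\mathbb Z^D$ by
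$$\mu(z)=p^{j-1}\,\mathbf P(S_n=z)\,1_{\mathcal L^\perp}(z).$$

**Lemma 3.1** *a) If $i<j$, then $\mu$ is carried by $\{0\}$ and its mass is at most $p^{j-i}$.*

*b) If $i\ge j$, the mass of $\mu$ is at most $1+K_j/p$, and $\int(|z|^2-n)^2\,d\mu\le n^2K_j/p$.*

*Proof.* a) Let $z\in\mathcal L^\perp$ with $\sum_t|z_t|\le2j-2$. Let $\mathcal M$ be the multiset of $\mathbb F_p$ which contains $\operatorname{sign}(z_t)\,t$ with multiplicity $|z_t|$. Then $\mathcal M$ and $-\mathcal M$ have the same power sums up to order $2j-2<p$. By Newton's identities they are equal. But $\mathcal M$ never contains both $t$ and $-t$, so it is empty and $z=0$.

A return to $0$ requires a matching of the steps into opposite pairs. Hence $\mathbf P(S_{2i}=0)\le(2i-1)!!\,(p-1)^{-i}\le(4j/p)^i$, and we conclude with $(4j)^j\le p$.

b) Weil's bound [14] states that $|\sum_{t\in\mathbb F_p}e^{2\pi\mathrm ih(t)/p}|\le(\deg h-1)\sqrt p$ when $1\le\deg h<p$. Since $h$ is odd, at the corresponding point of $\mathcal L$ we have $\rho=(p-1)^{-1}\sum_{t\ne0}e^{2\pi\mathrm ih(t)/p}$. Therefore
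$$|\rho|\le\delta:=4j/\sqrt p\quad\text{on }\mathcal L\setminus\{0\}.$$
Note that $1/D\le\delta^2$ and $\delta\le1/e$. The mass of $\mu$ is
$$\sum_{\mathcal L}\rho^n\le1+p^{j-1}\delta^{2j}\le1+K_j/p .$$

The second quantity equals $\sum_{\mathcal L}(\Delta+n)^2\rho^n$. Put $g=|\nabla\rho|^2=D^{-2}\sum_t\sin^2\varphi_t$. As $\Delta\rho=-\rho$, we have $(\Delta+n)\rho^n=n(n-1)\rho^{n-2}g$, and then
$$\frac{(\Delta+n)^2\rho^n}{n(n-1)}=(n-2)(n-3)\rho^{n-4}g^2+\rho^{n-2}(2g+\Delta g)+2(n-2)\rho^{n-3}\,\nabla\rho\cdot\nabla g .$$
At $0$ the right side is $2/D$. Everywhere $g\le1/D$, $|\Delta g|\le2/D$ and $|\nabla\rho\cdot\nabla g|\le D^{-2}$. So at the other points of $\mathcal L$ the right side has modulus at most $n^2\delta^n$, which decreases with $n\ge2j$. The sum is thus at most
$$n^2\big(2/D+p^{j-1}(2j)^2\delta^{2j}\big)\le n^2K_j/p.\qquad∎$$

We now build the algorithm. Fix $J\ge1$, and put $K=K_J$ and $B_j=K^{4^{J-j+1}}$ for $1\le j\le J$. By Bertrand's postulate choose primes $p_j\in[B_j,2B_j]$. They decrease with $j$, and $K^4\le p_j\le B_j^{9/8}$. Since $\sum_{l\ge1}l\,4^{-l}=\frac49$,
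$$\prod_{j>i}p_j^{\,j-i}\le B_i^{1/2}\le p_i^{1/2}\qquad(1\le i\le J).\tag{5}$$

Let $D_j,\mathcal L_j,\rho_j,\mu_j$ be the objects above for the pair $(j,p_j)$, and let $\Delta_j$ be the Laplacian of the $j$-th torus. The product $\mathcal L_1\times\dots\times\mathcal L_J$ has $N_J=\prod_jp_j^{j-1}$ points. For $\varphi=(\varphi^1,\dots,\varphi^J)$ in the product of the tori, put
$$u(\varphi)=\bigotimes_{j=1}^J D_j^{-1/2}\big(\cos\varphi^j_t,\ \sin\varphi^j_t\big)_{1\le t\le D_j},\qquad\omega(\varphi)=Wu(\varphi),$$
where $W$ is a matrix with $m$ rows and independent standard Gaussian entries. Let $\Phi(\varphi)=\frac12\big(F(\omega(\varphi))+F(-\omega(\varphi))\big)$ and
$$\hat e_J=\frac1{N_J}\sum_{\varphi\in\mathcal L_1\times\dots\times\mathcal L_J}\Big(\Phi+\sum_{j=1}^Jc_j\Delta_j\Phi\Big)(\varphi),\qquad c_1=\frac12,\quad c_j=\frac1{2j}-\frac1{2j-2}\ \ (j\geq 2).$$
By the chain rule, $\hat e_J$ is computed from $N_J$ calls of Example 2.

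**Theorem 3.2** *Let $s\ge2$ and $2J\ge s$. Let $F$ be $\mathcal C^2$, with derivatives up to order two of polynomial growth. Then $\hat e_J$ is an unbiased estimator of $\mathbb EF$ and, for every $m$,*
$$\operatorname{var}\hat e_J\le\frac{8\,|F|_s^2}{N_J\,J^s}.$$
*Consequently, in Example 2, $R_N\le C_s/(N(\log\log N)^s)$ for large $N$.*

*Proof.* The partial sums of the chaos expansion converge to $F$ in $L^2$ with their first two derivatives. The corresponding estimators then converge in $L^1$. By Fatou's lemma we may suppose that $F$ is a polynomial.

We have $\langle u(\varphi),u(\psi)\rangle=\prod_j\rho_j(\varphi^j-\psi^j)$. By (1), $\Phi$ is a stationary random trigonometric polynomial, with mean $\mathbb EF$ and covariance $\sum_{i\ge1}\|F_{2i}\|_2^2\prod_j\rho_j^{2i}$. The average over the lattice keeps the frequencies $z=(z^1,\dots,z^J)$ with $z^j\in\mathcal L_j^\perp$, and $\Delta_j$ multiplies them by $-|z^j|^2$. So $\hat e_J$ is unbiased and
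$$N_J\operatorname{var}\hat e_J=\sum_{i\ge1}\|F_{2i}\|_2^2\,V_i,\qquad V_i=\int\Big(1-\sum_jc_j|z^j|^2\Big)^2\,d\mu_1\cdots d\mu_J ,$$
the measures being taken with $n=2i$.

Let $l=\min(i,J)$. By Lemma 3.1 a), $z^j=0$ for $j>l$. Since $\sum_{j\le l}c_j=1/(2l)$,
$$1-\sum_jc_j|z^j|^2=1-\frac il-\sum_{j\le l}c_j\big(|z^j|^2-n\big).$$
Let $\Lambda$ be the product of the masses of the $\mu_j$ with $j>l$. We have $\sum_j|c_j|\le1$ and $\prod_j(1+K/p_j)\le2$. Lemma 3.1 b) and Minkowski's inequality give
$$V_i\le2\Lambda\Big(\frac il-1+2i\sqrt{K/p_l}\Big)^2 .$$

- If $i\le J$, then $l=i$, and $\Lambda\le p_i^{1/2}$ by Lemma 3.1 a) and (5). Hence $V_i\le8i^2K/p_i^{1/2}\le8i^2/K$.
- If $i>J$, then $\Lambda=1$ and $2\sqrt{K/p_J}\le1/J$. Hence $V_i\le8i^2/J^2$.

Since $s\ge2$ and $K\ge J^s$, in both cases $V_i\le8\,i^s/J^s$. This is the variance bound.

By (5) with $i=1$, $\log N_J\le4^J\log K$. So for large $N$ the choice $J=\lfloor\frac12\log\log N\rfloor$ gives $N_J\le N$. The average of $\lfloor N/N_J\rfloor$ independent copies of $\hat e_J$ has variance at most $16\,|F|_s^2/(NJ^s)$. ∎

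The gain cannot exceed a power of the logarithm. This follows from Bakhvalov's method [2], with bumps adapted to high dimension.

**Proposition 3.3** *In Example 3, for $s\ge1$ and $N\ge2$, $R_N\ge c_s/(N(\log N)^s)$ with $c_s>0$.*

*Proof.* Take $m=4N$, and let $b$ be the level that a standard Gaussian variable exceeds with probability $1/m$. Then $1\le b^2\le2\log m$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$g(t)=\psi\big(b(t-b)-2\big),\qquad h(t)=1-\psi\big(b(t-b)\big),\qquad\phi_l(\omega)=g(\omega_l)\prod_{l'\ne l}h(\omega_{l'}).$$
The $\phi_l$ have disjoint closed supports. Mills' ratio gives $\mathbb Eg\ge c/m$, and $\mathbb Eh\ge1-1/m$. So $\mathbb E\phi_l\ge c'/m$.

For $a\ge1$, the functions $A^ag$ and $A^ah$ vanish outside $[b,b+3/b]$ and are $O(b^{2a})$. Hence $\langle(-A)^ag,g\rangle$ and $\langle(-A)^ah,h\rangle$ are $O(b^{2a}/m)$. Also $\|g\|_2^2\le1/m$ and $\|h\|_2\le1$.

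Write $A$ as the sum of the generators of the coordinates, and expand $\langle(-A)^s\phi_l,\phi_l\rangle$. There are $O(m^\nu)$ terms which involve exactly $\nu$ coordinates other than $l$, and each is $O(b^{2s}m^{-1-\nu})$. So $|\phi_l|_s^2\le Cb^{2s}/m$. Since $A$ is local, every function
$$F=(Cb^{2s})^{-1/2}\sum_l\pm\phi_l$$
satisfies $|F|_s\le1$.

Choose the signs independently and uniformly. A call reveals at most two of them, so at least $m/2$ remain independent and uniform given all the answers. The conditional variance of $\mathbb EF$ is then at least $(Cb^{2s})^{-1}(m/2)(c'/m)^2$. ∎

## 4 Densities

Given finite bounds $M=(M_{l,q})$, let $\mathcal N_M$ be the class of the real variables $X$ such that $\Gamma[X]\ge1$ and $\|A^l[X]\|_q\le M_{l,q}$ for all integers $l\ge0$ and $q\ge2$. By Meyer's inequalities (cf [10]), these bounds control the $L^q$ norms of the Hilbert-Schmidt norms of all derivatives, with constants independent of $m$.

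Put $H_0=1$ and
$$H_{l+1}=-\Gamma\Big[X,\frac{H_l}{\Gamma[X]}\Big]-\frac{2H_l\,A[X]}{\Gamma[X]},$$
so that $\mathbb E[\psi'(X)H_l]=\mathbb E[\psi(X)H_{l+1}]$ for locally Lipschitz $\psi$ with derivative of polynomial growth. By [4, Theorem 3.1], $X$ has a continuous density, given by
$$f(x)=\mathbb E\big[1_{\{X>x\}}H_1\big].\tag{6}$$
Fix $x$. Define $R_N(x)$ like $R_N$, with $f(x)$ in place of $\mathbb EX$ and $\mathcal N_M$ in place of the ball.

**Theorem 4.1** *a) Suppose that a call returns $\Gamma[X,1/\Gamma[X]]$ and the data of Example 1, for a fixed $k\ge1$. There are bounds $M^0$, depending on $x$ and $k$, such that for every $M\ge M^0$ and every $N\ge1$,*
$$c/N\le R_N(x)\le C/N,$$
*where $c,C>0$ do not depend on $N$.*

*b) Suppose that a call returns the derivatives of $F$ up to order seven. Then for every $M$,*
$$R_N(x)=O\big(1/(N(\log\log N)^2)\big).$$

*Proof.* a) The upper bound is given by (6), since $H_1$ is bounded in $L^2$ on $\mathcal N_M$.

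For the lower bound take $X=\omega_0+F(\omega)$ on $\mathbb R^{1+m}$, where $F$ is given by (3) with
$$n_j=j+1,\qquad\sigma_j=1,\qquad\theta_0=x-1,\qquad T^2=\tau/N .$$
The number $\tau$ will be chosen small, independently of $N$. We have $\Gamma[X]=1+|\nabla F|^2$ and
$$\Gamma[X,1/\Gamma[X]]=-2\,\nabla^2F(\nabla F,\nabla F)/\Gamma[X]^2 .$$
So the answers are determined by those allowed in the second part of Lemma 2.2 b), with $t=\nabla F$.

Hypercontractivity on the chaos of order $d$ (cf [10]) gives $\|Y\|_{L^q(S)}\le(q-1)^{d/2}\|Y\|_{L^2(S)}$ for $Y\in\mathcal H_d$ and $q\geq2$. With (4), this provides bounds $M^0$, independent of $m$, $N$ and $\tau$, such that $X\in\mathcal N_{M^0}$ whenever $|\theta-\theta_0|\le1$ and $\int_SY_j^2\le2$ for all $j$. By (2), these conditions fail with probability at most $3T^4+o(1)$ as $m\to\infty$.

Let $\phi_v$ be the centered Gaussian density of variance $v$, and let $Y=\sum_jY_j$. Then
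$$f(x)=\mathbb E\,\phi_1(x-F)=\int_S\phi_1\big(x-\theta-Y(u)\big)\,du+o(1),$$
with a uniform remainder. For jointly Gaussian $Z,Z'$ one has $|\operatorname{cov}(g(Z),g(Z'))|\le\|g'\|_\infty^2|\operatorname{cov}(Z,Z')|$. By (2), the variance of the last integral given $\theta$ therefore tends to $0$, uniformly in $\theta$. Its conditional mean tends uniformly to $\Psi(\theta)=\phi_{k+2}(x-\theta)$. Thus $\mathbf E(f(x)-\Psi(\theta))^2\to0$.

Let $R>R_N(x)$. In each dimension let $\hat f$ be the output of an algorithm with worst-case error at most $R$. Projecting it onto $[0,1]$, we obtain
$$\limsup_m\big(\mathbf E(\hat f-\Psi(\theta))^2\big)^{1/2}\le\sqrt R+\sqrt3\,T^2 .$$
Put $b=\Psi'(\theta_0)\ne0$ and $\hat\theta=\theta_0+(\hat f-\Psi(\theta_0))/b$. Since $\Psi''$ is bounded,
$$|b|\,\limsup_m\big(\mathbf E(\hat\theta-\theta)^2\big)^{1/2}\le\sqrt R+C_kT^2 .$$
If $2\tau\sum_j\alpha_j^2\le1$, Lemma 2.2 b) shows that the left side is at least $|b|T/\sqrt2$. For $\tau$ small enough this gives $R\ge b^2\tau/(4N)$.

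b) Three more integrations by parts in (6) give
$$f(x)=\mathbb EZ,\qquad Z=\tfrac16(X-x)_+^3\,H_4 .$$
The weight $H_4$ involves $\omega$ and the derivatives of $F$ up to order five. So $Z$ is $\mathcal C^2$, and one call gives its value, its gradient and its Hessian. Since $\Gamma[X]\ge1$, the inequalities of Meyer and Hölder bound $\|A[Z]\|_2$ on $\mathcal N_M$, independently of $m$. It remains to apply Theorem 3.2 to $Z$ with $s=2$. ∎

We end with the nearest works. An exact optimal Monte Carlo error was obtained by Mathé [9] for function values on the unit ball of $L^2$. The rank bound on $[Q]$ in Lemma 2.1 is the mechanism of Vybíral's form of the Schur product theorem [13], which is used in [7] against quadratures based on function values. Lower bounds of order $1/N$ for adaptive estimation of the trace of a quadratic form are in [15]. The new step in Section 2 is the harmonic extension, which preserves the gradient and turns the powers of $A$ into Lagrange interpolation. The lattices of Section 3 come from Berlekamp's negacyclic codes [3], and codes were used to build small cubature formulae by Kuperberg [8]. We do not know an earlier use of second derivatives to beat the Monte Carlo speed uniformly in the dimension on these balls.

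With the Hessian, the exact order of $NR_N$ for $s\geq2$ remains open. We have only placed it between $(\log N)^{-s}$ and $(\log\log N)^{-s}$.
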